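\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\BH}{\mathrm{BH}}
\newcommand{\Inf}{\mathrm{Inf}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\lA}{\underline{A}}
\newcommand{\uA}{\overline{A}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{algorithm}{Algorithm}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}

\title{The Minimax Cost of Monte Carlo based Multiple Testing\\
with Independent p-Values, up to Logarithmic Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How many Monte Carlo samples does it take to reproduce the decisions of a multiple testing procedure whose $m$ p-values can only be simulated? Gandy and Hahn gave a generic algorithm with guaranteed decisions for monotonic procedures, and singled out a subclass of well-behaved procedures. We determine the worst-case cost of both classes up to logarithmic factors. We assume independent p-values with a common regular density, bounded above and below, under which the Benjamini-Hochberg procedure rejects a positive fraction of the hypotheses. If $k$ wrong decisions are allowed on average, where $\log m\le k\le cm$, the expected number of samples is of order $m^4/k^2$ for monotonic and $m^3/k$ for well-behaved procedures. Two simple implementations of the generic algorithm attain these rates. The lower bounds apply to all adaptive algorithms, with or without a guarantee. They use specially constructed variants of the Benjamini-Hochberg procedure which control the false discovery rate. Recovering all decisions with a fixed probability costs about $m^4$ samples for the worst monotonic procedure. In contrast, a new algorithm needs only about $m^2$ samples for every sequentially rejective procedure.
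\end{abstract}

\section{Introduction}
\label{section_introduction}
A multiple testing procedure is a Borel map $h$ which assigns to a vector $p\in[0,1]^m$ the set $h(p)\subseteq[m]=\{1,\ldots,m\}$ of rejected hypotheses. For permutation and bootstrap tests the vector $p^\ast$ of p-values is not available. Each simulation under the $i$th null hypothesis only yields a Bernoulli$(p_i^\ast)$ variable, which records whether the observed test statistic was exceeded. The task is to recover $h(p^\ast)$ from such samples.

\cite{GH16} solve this task in great generality, building on \cite{GP08} and \cite{GH14}. Their generic algorithm evaluates $h$ at the upper and at the lower confidence limits of the p-values. If $h$ is \emph{monotonic}, the two resulting sets enclose $h(p^\ast)$ with high probability. If $h$ is moreover \emph{well-behaved}, decided hypotheses need no further samples.

Their results concern correctness and convergence, and leave the cost open. There are several reasons to suspect that the method is wasteful. It guards against all estimates erring in the same direction. It makes no use of the form of $h$ beyond two evaluations per iteration. It also does not pool samples across hypotheses unless it is supplied with a special interval for the testing threshold. Indeed, for the threshold of \cite{PC06}, which depends on the mean p-value, \cite{GH16} find that a pooled interval is considerably better than the plug-in interval. This raises the question whether such savings are available for every monotonic procedure.

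We show that they are not, and we identify a class for which large savings are possible. The article makes three contributions.

First, we find the minimax cost of both classes of procedures up to logarithmic factors (Sections \ref{section_cost} and \ref{section_optimality}). We assume independent p-values with a common regular density and some signal (Condition \ref{condition_density}). If $k$ errors are allowed on average, where $\log m\le k\le cm$, the expected number of samples required by the worst procedure is
\[
\frac{m^4}{k^2}\quad\text{in the monotonic class},\qquad\qquad
\frac{m^3}{k}\quad\text{in the well-behaved class}.
\]
The first rate is attained by sampling all hypotheses equally, and the second by discarding decided hypotheses. Both algorithms guarantee their decisions for every $p^\ast$. The lower bounds hold for algorithms which give no guarantee, know $h$ and the distribution of $p^\ast$, and have unlimited computing power.

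Second, we show that the plug-in interval is optimal for monotonic Lipschitz thresholds, again in the worst case and up to logarithms (Section \ref{subsection_rough}). For small $\delta$ we construct a monotonic function within $3\delta$ of the mean p-value. It can be estimated to accuracy $4\delta$ from $O(\delta^{-2})$ samples, but accuracy $c\delta$ takes nearly $m$ times as many. All our minimax lower bounds rest on this construction.

Third, under the same assumptions on the density, we give an algorithm which obtains all decisions of any sequentially rejective procedure with high probability from $m^2$ samples, up to logarithms (Section \ref{section_sequential}). This covers weighted and graphical procedures. For general monotonic procedures the corresponding cost is $m^4$.

The closest earlier result we know is due to \cite{ZZT19}. They reproduce the \cite{BH95} procedure, applied to Monte Carlo p-values based on $s$ samples each, from about $m\sqrt s$ samples, and they prove a matching lower bound for that procedure. \cite{Hahn18} studies when the expected runtime of algorithms with a guarantee is finite, and \cite{Hahn15} optimizes the allocation of samples for the Bonferroni correction. \cite{BCPT22} estimate a function of unknown means adaptively. Their upper bound needs a Lipschitz gradient, and their lower bound is for linear functions. \cite{FBR24} treat general monotonic procedures, but aim at valid error control and do not seek to reproduce $h(p^\ast)$. We are not aware of earlier minimax rates for either of the two classes.

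Section \ref{section_discussion} contains a discussion, and the proofs are in the Appendix. We write $\bar x$ for the mean of the entries of a vector $x$ and $\triangle$ for the symmetric difference. Inequalities between vectors, the operations $\wedge$ and $\vee$, and the addition of a scalar to a vector are taken entrywise. The set rejected by the Benjamini-Hochberg procedure at level $\beta$ is $\BH(p,\beta)$.

\section{The cost of the framework}
\label{section_cost}

\subsection{The setting}
We absorb the testing threshold, estimated or not, into $h$.

\begin{definition}
A procedure $h$ is \emph{monotonic} if $p\ge q$ implies $h(p)\subseteq h(q)$. It is \emph{well-behaved} if in addition $h(q)=h(p)$ whenever $q_i\le p_i$ for all $i\in h(p)$ and $q_i\ge p_i$ for all $i\notin h(p)$. It is \emph{symmetric} if permuting the p-values permutes the decisions accordingly.
\end{definition}

\cite{GH16} also ask a well-behaved procedure to be constant near $p^\ast$. This holds for almost every $p^\ast$, because the boundary of a decreasing set is a null set. They show that the usual step-up and step-down procedures at a fixed level are well-behaved, whereas Hommel's procedure is not. A step-up procedure whose level is a non-increasing function of $p$ is monotonic, but need not be well-behaved in our sense.

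Given $p^\ast$, all samples are independent. An \emph{algorithm} repeatedly chooses a hypothesis to sample, using past observations and independent randomization, and stops after $N$ samples. It returns either an estimate $\hat A$ of $h(p^\ast)$ or two sets $\lA\subseteq\uA$. In the second case the hypotheses in $\lA$ are rejected, those outside $\uA$ are non-rejected, and the others are undecided. We call such an algorithm \emph{$\epsilon$-safe} if
\[
\PP\big(\lA\subseteq h(p)\subseteq\uA \mid p^\ast=p\big)\ge1-\epsilon\qquad\text{for every }p\in[0,1]^m .
\]
The cost of a decision is unbounded as $p^\ast$ approaches a decision boundary. We therefore average cost and accuracy over $p^\ast$.

\begin{condition}
\label{condition_density}
The p-values $p_1^\ast,\ldots,p_m^\ast$ are independent, with a distribution function $F$ and a density $f$ which do not depend on $m$.
\begin{enumerate}
\item On $(0,1)$, $f$ is continuously differentiable, $0<\pi_0\le f\le K$ and $x(1-x)|f'(x)|\le K$.
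\item There are $\alpha,a\in(0,1)$ with $F(a)>a/\alpha$.
\end{enumerate}
\end{condition}

The second part makes $\BH(p^\ast,\alpha)$ contain a positive fraction of the hypotheses. It is used only for lower bounds. An example with $\alpha=0.1$ is the mixture of $80\%$ uniform and $20\%$ Beta$(1,100)$ p-values. Below, $c$ and $C$ are positive constants which may change from line to line. They depend only on $f$, $\alpha$, $a$ and, where it appears, a probability $\eta$. The same applies to the meaning of ``large $m$''.

\subsection{Two implementations of the generic algorithm}
We use geometrically growing batches and the variance stabilizing scale $\theta_i^\ast=\arcsin\sqrt{p_i^\ast}$. The inputs are a number of rounds $R$ and an error probability $\epsilon'$.

\begin{algorithm}[Uniform sampling]
\label{algorithm_uniform}
Start with the interval $[0,\pi/2]$ for each $\theta_i^\ast$. In round $r=1,\ldots,R$:
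\begin{enumerate}
\item Draw $s_r=\lceil4^r\log(2mR/\epsilon')\rceil$ new samples for each $i$, with mean $\hat p_i$.
\item Project the two points $\arcsin\sqrt{\hat p_i}\pm2^{-r}$ onto the current interval for $\theta_i^\ast$, and take them as its new endpoints.
\item Let $l_r\le u_r$ be the vectors of endpoints on the p-value scale. Set $\lA_r=h(u_r)$ and $\uA_r=h(l_r)$.
\end{enumerate}
Return $\lA_R$ and $\uA_R$.
\end{algorithm}

\begin{algorithm}[Discarding decided hypotheses]
\label{algorithm_discard}
Proceed as in Algorithm \ref{algorithm_uniform}, but for $r\ge2$ carry out steps 1 and 2 only for $i\in\uA_{r-1}\setminus\lA_{r-1}$.
\end{algorithm}

Apart from the choice of batches and intervals, these are the improved na\"ive method of \cite{GH16} and the algorithm \texttt{MMCTest} of \cite{GH14}.

\subsection{Upper bounds}
Two lemmas control the cost. The first is a continuous version of the classical fact that a monotonic Boolean function of $m$ fair bits has total influence at most $\sqrt m$. Let $\psi(x)=\sin^2((x\vee0)\wedge\pi/2)$, applied entrywise.

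\begin{lemma}
\label{lemma_shift}
Under Condition \ref{condition_density}.1, every monotonic $h$ satisfies, for $0<\delta\le1$,
\[
\E\big|h(\psi(\theta^\ast-\delta))\setminus h(\psi(\theta^\ast+\delta))\big|\le Cm^{3/2}\delta\sqrt{\log(e/\delta)}.
\]
\end{lemma}

\begin{lemma}
\label{lemma_discard}
If $h$ is well-behaved, Algorithms \ref{algorithm_uniform} and \ref{algorithm_discard}, run on the same batches, produce the same sets in every round.
\end{lemma}

\begin{theorem}
\label{theorem_upper}
Assume Condition \ref{condition_density}.1, and let $m\ge2$, $\epsilon\in(0,1)$ and $1/m\le k\le m$. There are $R$ and $\epsilon'$, not depending on $h$, with the following properties.
\begin{enumerate}
\item For monotonic $h$, Algorithm \ref{algorithm_uniform} has $N\le Cm^4k^{-2}\log m\,\log(m/\epsilon)$.
\item For well-behaved $h$, Algorithm \ref{algorithm_discard} has $\E N\le Cm^3k^{-1}\log m\,\log(m/\epsilon)$.
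\end{enumerate}
In both cases the algorithm is $\epsilon$-safe, and the expected number of undecided or wrongly decided hypotheses is at most $k$.
\end{theorem}

\section{Optimality of the framework}
\label{section_optimality}

\subsection{Lower bounds}
The next theorem is our main result. The algorithms in it may depend on $h$ and $f$, and need not be safe.

\begin{theorem}
\label{theorem_lower}
Assume Condition \ref{condition_density} and let $\eta\in(0,1)$. There is $c>0$ such that the following holds for large $m$.
\begin{enumerate}
\item For $0\le k\le cm$ there is a monotonic $h$ such that every algorithm with $\PP(|\hat A\triangle h(p^\ast)|\le k)\ge\eta$ satisfies
\[
\E N\ge\frac{c\,m^4}{(k+\log m)^2\log^4m}.
\]
One can take $h(p)=\BH(p,\alpha^\ast(p))$ with a continuous non-increasing level $\alpha^\ast(p)\le\alpha$.
\item For $0<k\le cm$ there is a well-behaved $h$ such that every algorithm with $\E|\hat A\triangle h(p^\ast)|\le k$ satisfies
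\[
\E N\ge\frac{c\,m^3}{k\log^4m}.
\]
\end{enumerate}
Both procedures control the false discovery rate at level $\alpha$ whenever they are applied to independent valid p-values. If $k\le c\sqrt m/\log m$, both can be chosen symmetric.
\end{theorem}

Let $n(h,k)$ be the infimum of $\E N$ over all algorithms with $\E|\hat A\triangle h(p^\ast)|\le k$. We apply Theorem \ref{theorem_upper} with $\hat A=\lA_R$. By Markov's inequality, we may apply Theorem \ref{theorem_lower}.1 with $2k$ and $\eta=1/2$. Together with Theorem \ref{theorem_lower}.2 this gives the minimax rates.

\begin{corollary}
Under Condition \ref{condition_density}, for large $m$ and $\log m\le k\le cm$,
\begin{align*}
\frac{c}{\log^4m}\,\frac{m^4}{k^2}&\le\sup_{h\text{ monotonic}}n(h,k)\le C\log^2m\,\frac{m^4}{k^2},\\
\frac{c}{\log^4m}\,\frac{m^3}{k}&\le\sup_{h\text{ well-behaved}}n(h,k)\le C\log^2m\,\frac{m^3}{k}.
\end{align*}
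\end{corollary}

Thus being well-behaved is worth a factor of about $m/k$, whereas the guarantee costs at most logarithmic factors. Taking $k=0$ in Theorem \ref{theorem_lower}.1 and a constant $k<1$ in Theorem \ref{theorem_upper}.1 shows that recovering \emph{all} decisions of the worst monotonic procedure, with any fixed probability in $(0,1)$, costs between $cm^4/\log^6m$ and $Cm^4\log^2m$ samples.

\subsection{A threshold for which pooling does not help}
\label{subsection_rough}
Let $g:[0,1]^m\to\R$ be non-decreasing and $1$-Lipschitz in the supremum norm. By Hoeffding's inequality, $O(m\delta^{-2}\log(m/\epsilon))$ samples give a plug-in interval for $g(p^\ast)$ of length $\delta$ and coverage $1-\epsilon$. For $g(p)=\bar p$, which underlies the threshold of \cite{PC06}, pooling samples from randomly chosen hypotheses reduces this to $O(\delta^{-2}\log(2/\epsilon))$. A small monotonic perturbation removes almost all of the gain.

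\begin{theorem}
\label{theorem_plugin}
Assume Condition \ref{condition_density}. For large $m$ and $0<\delta\le c/\log m$ there is a non-decreasing $1$-Lipschitz $g$ with $\sup_p|g(p)-\bar p|\le3\delta$ and the following property. Every algorithm returning an estimate $\hat g$ with $\PP(|\hat g-g(p^\ast)|\le c\delta)\ge1/2$ satisfies
\[
\E N\ge\frac{c\,m}{\delta^2\log^4m}.
\]
If $\delta\le c/(m\log m)$, then $g$ can be chosen invariant under permutations.
\end{theorem}

We now describe the construction. It resembles the random monotonic formulas of \cite{Tal96} and the Poisson representation of max-stable processes \citep{dH84}. Let $\Pi$ be a Poisson process on $\R^m$, independent of $p^\ast$, with intensity
\[
\mu(dy)=(m\delta)^{-m}e^{-\bar y/\delta}\,dy .
\]
The orthant $Q(x)=\{y:y\ge x\}$ has finite measure $e^{-\bar x/\delta}$. Define
\[
G(x)=\inf_{y\in\Pi}\max_j\,(x_j-y_j).
\]
Then $G(x)\le z$ if and only if $\Pi$ meets $Q(x-z)$. Hence, for each $x$,
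\begin{equation}
\label{eq_gumbel}
\PP(G(x)\le\bar x+\delta z)=\Gamma(z):=1-\exp(-e^z).
\end{equation}
Almost surely, $G$ is finite, non-decreasing and $1$-Lipschitz. We set $g(p)=G(p)$ for Theorem \ref{theorem_plugin} and $g(p)=G(p\wedge a)$ for Theorem \ref{theorem_lower}. In the \emph{sorted version}, the argument of $G$ is first put in increasing order. Sorting preserves monotonicity and the Lipschitz constant.

By \eqref{eq_gumbel}, $g$ is a mean plus a residual of order $\delta$. We will show that the residual cannot be learned cheaply, even if $\Pi$ is known and only one bit of each p-value is hidden. Put
\[
\gamma=\frac{\pi_0a}{4},\qquad\lambda=\frac{16\log m}{\gamma m},\qquad L=\lambda m\delta,
\]
and suppose $L\le a/4$. Generate $p^\ast$ as follows. Each index $j$ is independently \emph{free} with probability $\gamma$. For free $j$, let $p_j^\ast=X_j+LB_j$, where $X_j$ is uniform on $[a/4,a/2]$ and $B_j$ is an independent fair bit. This component contributes at most $4\gamma/a=\pi_0\le f$ to the density. For the other indices we can therefore draw $p_j^\ast=X_j$ from the remaining part of $f$.

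Let $J$ be the set of free indices. In the sorted version, keep $j$ in $J$ only if $|X_i-X_j|>L$ for all $i\neq j$. Let $\cG$ be the $\sigma$-field generated by $X=(X_1,\ldots,X_m)$, the set of free indices, and the bits outside $J$. Let $M$ be the conditional expectation, given $\cG$, of the mean of the argument of $G$. Finally, consider an algorithm which may depend on $\Pi$. Let $\cF$ be generated by $\Pi$, $\cG$ and the full record of its run.

\begin{lemma}
\label{lemma_key}
Let $m$ be large and $L\le a/4$. On the event $|J|\ge\gamma m/2$, every $\cG$-measurable real $z$ satisfies
\[
\E\Big[\,\big|\PP(g(p^\ast)\le M+\delta z\mid\cF)-\Gamma(z)\big|\ \Big|\ \cG\Big]
\le C(1+e^z)\left(\frac{\log m}{\sqrt m}+\delta\log^2m\,\sqrt{\frac{\E[N\mid\cG]}{m}}\right).
\]
\end{lemma}

In words, the posterior distribution of the residual stays close to $\Gamma$ until about $m/\delta^2$ samples have been drawn, up to logarithms. The reason is that each hidden bit has an influence of order $(\log m)/m$ only. An inequality of \cite{OSSS05} turns this into a bound for arbitrary adaptive sampling.

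\section{Sequentially rejective procedures}
\label{section_sequential}
Many procedures in use have more structure. For $S\subseteq[m]$ and $i\notin S$, let $\tau_i(S)\in[0,1]$ be a critical value which is non-decreasing in $S$. Starting from $S$, repeatedly add every $i$ whose p-value is at most its current critical value, and call the result $\cl(S,p)$. We call $h(p)=\cl(\emptyset,p)$ \emph{sequentially rejective}, following \cite{GS10}. Examples are the usual step-down procedures and the graphical procedures of \cite{Bretz09}.

The next algorithm concentrates its samples near the current critical values, and recentres after each round. Let $R=\lceil2\log_2m\rceil+1$, $\epsilon'=\epsilon\wedge m^{-1}$ and
\[
\varphi(x)=\frac{\min\{x,\sqrt{x/m}\}}{\log^2m}.
\]

\begin{algorithm}[Recentring]
\label{algorithm_recentre}
Set $S_0=\emptyset$. In round $t=0,\ldots,R-1$:
\begin{enumerate}
\item For each $i\notin S_t$, draw new samples one at a time. After $n$ of them, with mean $\hat p$, form the interval $I$ with endpoints $\hat p\pm\{\log(4mRn^2/\epsilon')/(2n)\}^{1/2}$. Stop once the length of $I$ is at most $\varphi(\mathrm{dist}(I,\{\tau_i(S_t),1\}))$, and set $U_i=\max I$.
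\item Set $S_{t+1}=\cl(S_t,U)$. If $S_{t+1}=S_t$, return $\lA=\uA=S_t$.
\end{enumerate}
If the rounds or a given budget of samples run out, return $\lA=\emptyset$ and $\uA=[m]$.
\end{algorithm}

\begin{theorem}
\label{theorem_sequential}
Let $h$ be sequentially rejective and $\epsilon,\eta\in(0,1)$. Algorithm \ref{algorithm_recentre} is $\epsilon$-safe. Under Condition \ref{condition_density}.1, for large $m$ and with a budget of $Cm^2\log^6m\,\log(m/\epsilon)$ samples, it returns $\lA=\uA=h(p^\ast)$ with probability at least $1-\eta$. The constants do not depend on the critical values.
\end{theorem}

Replacing $p$ by $1-p$ and sets by their complements gives the same result for procedures which start from $S=[m]$ and repeatedly remove every $i\in S$ with $p_i>\tau_i(S)$, for non-decreasing $\tau_i$. These include weighted step-up procedures. The order $m^2$ already arises for a constant critical value in $(0,1)$, since the nearest p-value typically lies at a distance of order $1/m$ from it.

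\section{Discussion}
\label{section_discussion}
Under Condition \ref{condition_density}, evaluating a procedure at confidence limits is minimax optimal up to logarithmic factors over both classes for which the method was designed. A polynomial improvement must therefore use some further property of the procedure. Symmetry and control of the false discovery rate are not enough when $k\le c\sqrt m/\log m$. A sequentially rejective form is enough to reduce the cost of complete recovery to about $m^2$.

The lower bounds are worst-case statements. The hard procedures are obtained by a random construction and depend on $m$, $k$ and $f$. We do not claim that Hommel's procedure or the unperturbed Pounds-Cheng procedure is this expensive. In the monotonic case the errors occur with probability close to one. In the well-behaved case the bound concerns expectations, and for small $k$ it comes from a rare event on which many decisions change together. We have not determined the cost of recovering a general well-behaved procedure completely with a fixed probability, nor the exact powers of $\log m$. Dependent p-values, and simulations shared between hypotheses, are outside our model.

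\appendix
\section{Proofs}

\subsection{Proofs of Section \ref{section_cost}}

\begin{proof}[Proof of Lemma \ref{lemma_shift}]
The density of $\theta_i^\ast$ is $w(x)=f(\sin^2x)\sin2x$ on $(0,\pi/2)$ and zero elsewhere. Let $d(x)$ be the distance from $x$ to $\{0,\pi/2\}$. On $(0,\pi/2)$, Condition \ref{condition_density}.1 gives $c\,d\le w\le Cd$ and $|w'|\le6K$. Hence $((\sqrt w)')^2\le C/d$. Treating the regions $d(x)\le4\delta$ and $d(x)>4\delta$ separately,
\[
H^2:=\int\big(\sqrt{w(x+2\delta)}-\sqrt{w(x)}\big)^2dx\le C\delta^2\log(e/\delta).
\]
The squared Hellinger distance is subadditive over products. The total variation distance between the laws of $\theta^\ast-\delta$ and $\theta^\ast+\delta$ is therefore at most $\sqrt m\,H$. By monotonicity, the probability that $i$ belongs to the set in the lemma equals
\[
\PP\big(i\in h(\psi(\theta^\ast-\delta))\big)-\PP\big(i\in h(\psi(\theta^\ast+\delta))\big)\le\sqrt m\,H.
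\]
Summing over $i$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma_discard}]
Mark the endpoints of Algorithm \ref{algorithm_discard} with a prime. Round 1 is the same for both algorithms. Suppose that the sets agree up to round $r-1$. The intervals are nested, so a hypothesis undecided in round $r-1$ has been sampled in all rounds. Hence $u_r$ and $u_r'$ agree on $\uA_{r-1}\setminus\lA_{r-1}$.

Both vectors lie in the box $[l_{r-1}',u_{r-1}']$. Every $q$ in this box satisfies $\lA_{r-1}\subseteq h(q)\subseteq\uA_{r-1}$. As $h$ is well-behaved, $h(q)$ is unchanged if the entries in $\lA_{r-1}$ are set to $0$ and those outside $\uA_{r-1}$ are set to $1$. This operation sends $u_r$ and $u_r'$ to the same vector, so $h(u_r)=h(u_r')$. The same argument gives $h(l_r)=h(l_r')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem_upper}]
By Jensen's inequality, the Kullback-Leibler divergence between Bernoulli laws with means $\sin^2x$ and $\sin^2y$, for $x,y\in[0,\pi/2]$, is at least $-2\log\cos(x-y)\ge(x-y)^2$. Chernoff's bound thus gives, in round $r$ and for any fixed $p^\ast$,
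\[
\PP\big(|\arcsin\sqrt{\hat p_i}-\theta_i^\ast|>2^{-r}\big)\le2\exp(-s_r4^{-r})\le\epsilon'/(mR).
\]
Take $\epsilon'=\epsilon\wedge k/(2m)$. With probability at least $1-\epsilon'$, in every round $r$ each interval of Algorithm \ref{algorithm_uniform} contains $\theta_i^\ast$ and has length at most $2^{1-r}$. Monotonicity shows that the algorithm is $\epsilon$-safe. By Lemma \ref{lemma_shift}, the expected number of undecided or wrongly decided hypotheses after round $r$ is at most
\begin{equation}
\label{eq_undecided}
C_0m^{3/2}2^{-r}\sqrt r+k/2
\end{equation}
for a constant $C_0$. Let $R$ be the first $r\ge1$ for which this is at most $k$. Then $R\le C\log m$, $2^R\le Cm^{3/2}\sqrt{\log m}/k$ and $s_r\le C4^r\log(m/\epsilon)$. Part 1 follows from $N=m\sum_{r\le R}s_r$.

For part 2, Lemma \ref{lemma_discard} shows that safety and \eqref{eq_undecided} carry over to Algorithm \ref{algorithm_discard}. Only undecided hypotheses are sampled, so
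\[
\E N\le C\log(m/\epsilon)\big(m+m^{3/2}2^R\sqrt R+k4^R\big)\le Cm^3k^{-1}\log m\,\log(m/\epsilon).\qedhere
\]
\end{proof}

\subsection{Proofs of Section \ref{section_optimality}}
Let $B$ be uniform on $\{0,1\}^d$ and $\phi:\{0,1\}^d\to\{0,1\}$. Let $\Inf_j(\phi)$ be the probability that flipping $B_j$ changes $\phi(B)$. We use the following form of inequality (6) of \cite{OSSS05}. If a decision tree computes $V(B)\in[-1,1]$ and reads $B_j$ with probability $\rho_j$, then
\begin{equation}
\label{eq_osss}
|\mathrm{Cov}(V(B),\phi(B))|\le\sum_j\rho_j\Inf_j(\phi).
\end{equation}
A standard maximal coupling of sequences transfers this to Monte Carlo samples.

\begin{lemma}
\label{lemma_noisy}
Let the samples for index $j$ be Bernoulli$(x_j+LB_j)$, where $x_j$ and $x_j+L$ lie in $[a/4,3a/4]$. Suppose that an algorithm draws $N_j$ of them, with $\E N_j<\infty$, and let $\mathcal T$ be the record of its run. Then
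\[
\E\big|\E[\phi(B)\mid\mathcal T]-\E\phi(B)\big|\le CL\sum_j\sqrt{\E N_j}\;\Inf_j(\phi).
\]
\end{lemma}

\begin{proof}
Fix $j$, and let $P_0,P_1$ be the laws of its sample sequence given $B_j=0,1$. There is a coupling $(W^0,W^1)$ of these laws such that, for every finite binary word $w$,
\begin{equation}
\label{eq_coupling}
\PP(W^0\text{ and }W^1\text{ both begin with }w)=P_0(w)\wedge P_1(w).
\end{equation}
For a finite horizon, go through the words from the longest to the empty word. At $w$, couple as much as possible of the two masses which begin with $w$ and are still uncoupled. This exhausts one of them and gives \eqref{eq_coupling}. A subsequential weak limit gives the coupling for infinite sequences.

Draw such pairs independently for all $j$, independently of $B$, and run the algorithm on the sequences selected by $B$. Simulating the run requires $B_j$ only when the algorithm first requests a sample at which the $j$th pair differs. Given the pairs and the randomization of the algorithm, the simulation is thus a decision tree in $B$. Let $V$ be the sign of $\E[\phi(B)\mid\mathcal T]-\E\phi(B)$. The left side of the lemma equals $\E[V(\phi(B)-\E\phi(B))]$. By \eqref{eq_osss} and averaging, it is at most $\sum_j\rho_j\Inf_j(\phi)$, where $\rho_j$ is the overall probability of reading $B_j$.

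To bound $\rho_j$, condition on everything except $B_j$ and the $j$th pair. The algorithm then acts as a stopping rule on the $j$th sequence. The bit is not read exactly when both sequences begin with the same stopped word. By \eqref{eq_coupling}, it is read with probability equal to the total variation distance between the two laws of the stopped word. One sample has Kullback-Leibler divergence at most $16L^2/a$ in either direction. By Wald's identity and Pinsker's inequality, the squared distance is at most $CL^2$ times the conditional mean of $N_j$. Jensen's inequality gives $\rho_j\le CL\sqrt{\E N_j}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemma_key}]
Condition on $\cG$ throughout. Let $d=|J|\ge\gamma m/2$, and assume $\E[N\mid\cG]<\infty$. The bits in $J$ are independent and fair. The argument of $G$ has the form $x+LB$, where $x$ is fixed and $B$ has these bits in $d$ fixed positions and zeros elsewhere. This is also true in the sorted version, because the rank of $p_j^\ast$ for $j\in J$ does not depend on the bits. Truncation does not affect these entries, since they are at most $3a/4$. In particular $M=\bar x+Ld/(2m)$.

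Put $t=e^z$. For $b\in\{0,1\}^d$ let $Q_b=Q(x+Lb-M-\delta z)$, and let $\phi(b)$ be the indicator that $\Pi$ meets $Q_b$. The event in the lemma is $\{\phi(B)=1\}$. We have
\[
Q_b\cap Q_{b'}=Q_{b\vee b'},\qquad \mu(Q_b)=t\,\omega(b),\qquad\text{where }\omega(b)=\exp\Big(-\lambda\sum_j(b_j-\tfrac12)\Big).
\]
Let $B'$ be an independent copy of $B$. The entries of $B\vee B'$ are Bernoulli$(3/4)$. For large $m$, Hoeffding's lemma gives
\begin{equation}
\label{eq_overlap}
\E\omega(B)\le e^{\lambda^2d/8}\le2,\qquad
\E\omega(B\vee B')\le e^{-\lambda d/4+\lambda^2d/8}\le e^{-\lambda d/8}\le\frac1m .
\end{equation}

(1) \emph{The prior probability.} Let $\phi_0=\E[\phi(B)\mid\Pi]$. Its mean is $\E\,\Gamma(z-\lambda\sum_j(B_j-\frac12))$. As $\Gamma$ is $1$-Lipschitz, this is within $\lambda\sqrt d$ of $\Gamma(z)$. For fixed $b,b'$,
\[
\mathrm{Cov}(\phi(b),\phi(b'))=e^{-\mu(Q_b\cup Q_{b'})}\big(1-e^{-\mu(Q_b\cap Q_{b'})}\big)\le t\,\omega(b\vee b').
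\]
Hence $\mathrm{Var}(\phi_0)\le t/m$ by \eqref{eq_overlap}, and
\begin{equation}
\label{eq_prior}
\E|\phi_0-\Gamma(z)|\le\lambda\sqrt m+\sqrt{t/m}.
\end{equation}

(2) \emph{The influences.} Fix $j$. Let $b^0,b^1$ be $b$ with its $j$th bit set to $0,1$, and put $S_b=Q_{b^0}\setminus Q_{b^1}$. If $\phi(b^0)\ne\phi(b^1)$, then $\Pi$ meets $S_b$. Moreover
\[
S_b\cap S_{b'}=S_{b\vee b'},\qquad\mu(S_b)=(1-e^{-\lambda})\,t\,\omega(b^0)\le3\lambda t\,\omega(b).
\]
A Poisson process meets both of two sets $S,S'$ with probability at most $\mu(S\cap S')+\mu(S)\mu(S')$. Using \eqref{eq_overlap} and $\lambda\ge1/m$,
\begin{equation}
\label{eq_influence}
\E[\Inf_j(\phi)^2]\le\PP(\Pi\text{ meets }S_B\text{ and }S_{B'})\le3\lambda t/m+36\lambda^2t^2\le C\lambda^2(1+t)^2.
\end{equation}

(3) \emph{The posterior probability.} Apply Lemma \ref{lemma_noisy} given $\Pi$, regarding the samples for indices outside $J$ as randomization. Then average over $\Pi$. The Cauchy-Schwarz inequality and \eqref{eq_influence} give
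\[
\E\big|\E[\phi(B)\mid\cF]-\phi_0\big|\le CL\sqrt{\E[N\mid\cG]}\;\lambda\sqrt m\,(1+t).
\]
Since $L\lambda\sqrt m\le C\delta\log^2m/\sqrt m$, adding \eqref{eq_prior} proves the lemma.
\end{proof}

The event in Lemma \ref{lemma_key} is likely. There are at least $3\gamma m/4$ free indices except with probability $e^{-cm}$. The $X_j$ are independent with density at most $2K$. So the expected number of $j$ with another $X_i$ within distance $L$ is at most $4Km^2L$. By Markov's inequality,
\begin{equation}
\label{eq_J}
\PP(|J|<\gamma m/2)\le e^{-cm}+CmL,
\end{equation}
where the last term is needed only in the sorted version.

\begin{lemma}
\label{lemma_estimate}
For each $\eta\in(0,1)$ there is $c_\eta>0$ such that the following holds for large $m$. Let $\delta\le c_\eta/\log m$, or $\delta\le c_\eta/(m\log m)$ in the sorted version. If $\E N\le c_\eta m/(\delta^2\log^4m)$, then every $\cF$-measurable $\hat g$ satisfies $\PP(|\hat g-g(p^\ast)|\le c_\eta\delta)\le\eta$.
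\end{lemma}

\begin{proof}
Let $q=\lceil4/\eta\rceil$ and $z_i=\Gamma^{-1}(i/q)$ for $0\le i\le q$, with $z_0=-\infty$ and $z_q=\infty$. These points are at least $1/q$ apart. If $2c_\eta<1/q$, any interval of length $2c_\eta$ lies in some $(z_{i-1},z_{i+1}]$. Hence
\[
\PP(|\hat g-g(p^\ast)|\le c_\eta\delta\mid\cF)\le\frac2q+\sum_{i=1}^{q-1}\big|\PP(g(p^\ast)\le M+\delta z_i\mid\cF)-\Gamma(z_i)\big|.
\]
Use this on the event $|J|\ge\gamma m/2$ and the bound $1$ elsewhere. By Lemma \ref{lemma_key}, Jensen's inequality and \eqref{eq_J}, the probability in the lemma is at most $\eta/2+C\sqrt{c_\eta}+o(1)$. Here $C$ does not depend on $c_\eta\le1$, so a small $c_\eta$ suffices.
\end{proof}

In the next three proofs we bound the performance, averaged over $\Pi$, of algorithms which depend measurably on $\Pi$. This yields a deterministic hard instance, for the following reason. Any algorithm with $\E N<\infty$ can be truncated, its output rounded if it is real, and its randomization made rational, with an arbitrarily small loss in cost and accuracy. The resulting algorithms form a countable family. If almost every realization of $\Pi$ admitted an algorithm violating the claimed bound, we could select the first suitable member of this family. The selection is measurable and would contradict the averaged bound, which in each case has room to spare.

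\begin{proof}[Proof of Theorem \ref{theorem_plugin}]
Let $\tilde g(p)$ be the median of $\bar p-3\delta$, $g(p)$ and $\bar p+3\delta$. This function is non-decreasing and $1$-Lipschitz, and it is permutation invariant in the sorted version. By \eqref{eq_gumbel}, $\PP(\tilde g(p^\ast)\ne g(p^\ast))\le0.05$. Apply Lemma \ref{lemma_estimate} with $\eta=1/4$. An algorithm within its bound on $\E N$ estimates $\tilde g(p^\ast)$ to accuracy $c_{1/4}\delta$ with probability at most $0.3$. Some realization of $\tilde g$ therefore has the stated properties.
\end{proof}

For Theorem \ref{theorem_lower} we use the truncated $g$. Let $\nu=\E(p_1^\ast\wedge a)$, $D_p(x)=|\{i:p_i\le x\}|$ and $r(p,\beta)=|\BH(p,\beta)|$. Thus $r(p,\beta)$ is the largest $j\in\{0,\ldots,m\}$ with $D_p(\beta j/m)\ge j$, and equality holds for that $j$. This definition makes sense for all $p\in\R^m$. Taking $j=D_p(a)$ shows that, for $\beta\le1$,
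\begin{equation}
\label{eq_bh}
D_p(a)\ge am/\beta\quad\Longrightarrow\quad\{i:p_i\le a\}\subseteq\BH(p,\beta)\ \text{ and }\ r(p,\beta)\ge am.
\end{equation}
Both procedures below are monotonic, and every $i\in h(p)$ satisfies $p_i\le\alpha|h(p)|/m$. Any procedure with these two properties controls the false discovery rate at level $\alpha$ for independent valid p-values \citep{BR08}. Both procedures are symmetric in the sorted version.

\begin{proof}[Proof of Theorem \ref{theorem_lower}.1]
Choose $\alpha_0\in(0,\alpha)$ with $F(a)>a/\alpha_0$. With $\Phi$ the standard normal distribution function, define
\[
\beta(z)=\alpha_0+(\alpha-\alpha_0)\,\Phi\big(-\sqrt m(z-\nu)\big),\qquad h(p)=\BH\big(p,\beta(g(p))\big).
\]
This procedure is monotonic. Let $k'=k+\log m$ and $\delta=\kappa k'/m^{3/2}$, where the large constant $\kappa$ is chosen below. The constant $c$ of the theorem is chosen after $\kappa$, so that $\sqrt m\,\delta\le1$ and Lemma \ref{lemma_estimate} applies with $\eta/4$. For the sorted version this uses $k\le c\sqrt m/\log m$.

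Write $p=p^\ast$ and consider three events:
\begin{enumerate}
\item[(i)] $|g(p)-\nu|\le T/\sqrt m$;
\item[(ii)] $D_p(a)\ge am/\alpha_0$;
\item[(iii)] every subinterval of $[0,1]$ of length at least $32k'/(\pi_0m)$ contains more than $2k$ p-values.
\end{enumerate}
By \eqref{eq_gumbel}, $m\E(g(p)-\nu)^2$ is bounded by an absolute constant. So (i) fails with probability at most $\eta/4$ for some $T$ depending only on $\eta$. Event (ii) has probability $1-o(1)$. For (iii), use a grid with cells of length $16k'/(\pi_0m)$. Each cell has expected count at least $16k'$, and by Chernoff's bound it contains at most $2k$ p-values with probability at most $e^{-2k'}\le m^{-2}$. Thus (iii) also has probability $1-o(1)$.

We now turn $\hat A$ into an estimate of $g(p)$. Let $I$ be the $\cF$-measurable interval of all $z$ with $|z-\nu|\le T/\sqrt m$ and
\[
r(X+L,\beta(z))-k\le|\hat A|\le r(X,\beta(z))+k.
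\]
Put $\hat g=\inf I$, or $\hat g=\nu$ if $I$ is empty. Since $X\le p\le X+L$, we have $g(p)\in I$ whenever (i) holds and $|\hat A\triangle h(p)|\le k$.

It remains to bound the length of $I$ on (ii) and (iii). Let $z<z'$ be in $I$, and write $\beta=\beta(z)>\beta'=\beta(z')$. The definition of $I$ gives
\begin{equation}
\label{eq_sandwich}
r(p+L,\beta)\le r'+2k,\qquad\text{where }r'=r(p-L,\beta').
\end{equation}
By (ii) and \eqref{eq_bh}, $r'\ge am$. Put $s=\beta r'/m$ and $s'=\beta'r'/m$, so that $D_p(s'+L)=r'$. Suppose that $s-L\ge s'+L$. Then at least $r'$ entries of $p+L$ are at most $s$. Hence $\BH(p+L,\beta)$ contains all these entries, that is, $r(p+L,\beta)\ge D_p(s-L)$. By \eqref{eq_sandwich}, the interval $(s'+L,s-L]\subseteq[0,1]$ contains at most $2k$ p-values. Whether or not $s-L\ge s'+L$, (iii) therefore implies
\[
a(\beta-\beta')\le s-s'\le2L+32k'/(\pi_0m).
\]
On the other hand, $\beta-\beta'\ge c_T\sqrt m(z'-z)$ for some $c_T>0$. It follows that
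\[
z'-z\le C\Big(\frac{\log m}{\sqrt m}+\frac1\kappa\Big)\delta,
\]
with $C$ independent of $\kappa$. For large $\kappa$ and $m$ this is at most $c_{\eta/4}\delta$.

By Lemma \ref{lemma_estimate}, any algorithm with
\[
\E N\le\frac{c_{\eta/4}\,m}{\delta^2\log^4m}=\frac{c_{\eta/4}\,m^4}{\kappa^2k'^2\log^4m}
\]
has $\PP(|\hat A\triangle h(p)|\le k)\le\eta/2+o(1)$. This proves part 1.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theorem_lower}.2]
For a constant $z_0$ chosen below, say that $p$ \emph{passes} if $D_p(a)\ge am/\alpha$ and $g(p)\le z_0$. Let $h(p)=\BH(p,\alpha)$ if $p$ passes, and $h(p)=\emptyset$ otherwise. Passing is preserved when p-values decrease, so $h$ is monotonic.

We check that $h$ is well-behaved. If $p$ does not pass, no larger vector passes. If $p$ passes, all non-rejected p-values exceed $a$ by \eqref{eq_bh}. Raising them changes neither $D_p(a)$ nor $p\wedge a$, and lowering rejected p-values preserves passing. These changes leave $\BH(p,\alpha)$ unchanged, because that procedure is well-behaved \citep{GH16}.

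Let $\kappa=800/a$ and $\delta=\kappa k/m^{3/2}$. For small $c$ we have $\sqrt m\,\delta\le1$, and hence $L=o(1)$. Consider the $\cG$-measurable event
\[
E_0=\big\{|J|\ge\gamma m/2,\ \ D_{X+L}(a)\ge am/\alpha,\ \ |M-\nu|\le m^{-1/2}\big\}.
\]
We have $\mathrm{Var}(M)\le1/(4m)$ and $D_{X+L}(a)\ge D_{p^\ast}(a-L)$. Chebyshev's inequality, Condition \ref{condition_density}.2 and \eqref{eq_J} give $\PP(E_0)\ge1/2$ for large $m$. In the sorted version this uses $k\le c\sqrt m/\log m$. The range of $M$ on $E_0$ is covered by at most $3/(\sqrt m\,\delta)$ intervals of length $\delta$. We can therefore choose $z_0$, not depending on $\Pi$, such that
\[
E_1=E_0\cap\{z_0-\delta\le M\le z_0\}\quad\text{has probability}\quad\varrho\ge\frac{\sqrt m\,\delta}{6}=\frac{\kappa k}{6m}.
\]

On $E_1$, the vector $p^\ast$ passes if and only if $g(p^\ast)\le M+\delta z$, where $z=(z_0-M)/\delta\in[0,1]$. For such $z$, both $\Gamma(z)$ and $1-\Gamma(z)$ exceed $0.06$. The size of $h(p^\ast)$ is at least $am$ if $p^\ast$ passes, and zero otherwise. Whatever $\hat A$ is, one of these two outcomes causes at least $am/2$ errors. Lemma \ref{lemma_key} and Jensen's inequality on $E_1$ yield
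\[
\E|\hat A\triangle h(p^\ast)|\ge\frac{am\varrho}{2}\left(0.06-o(1)-C\delta\log^2m\,\sqrt{\frac{\E N}{\varrho m}}\right).
\]
If $\E N\le c'\varrho m/(\delta^2\log^4m)$ for a small constant $c'$, the bracket is at least $0.03$. The expected number of errors is then at least $a\kappa k/400=2k$. Since $\varrho m/\delta^2\ge m^3/(6\kappa k)$, this proves part 2.
\end{proof}

\subsection{Proofs of Section \ref{section_sequential}}

\begin{proof}[Proof of Theorem \ref{theorem_sequential}]
The set $\cl(S,p)$ is the smallest $S'\supseteq S$ such that $p_i>\tau_i(S')$ for all $i\notin S'$. It is non-increasing in $p$, and it equals $h(p)$ if $S\subseteq h(p)$.

Assign a separate sample sequence to each hypothesis and round. By Hoeffding's inequality, for any fixed $p^\ast$ all intervals cover their p-values with probability at least $1-\epsilon'$. On this event $U_i\ge p_i^\ast$, so $S_t\subseteq h(p^\ast)$ for all $t$. A stopped interval does not contain $\tau_i(S_t)$. Thus $S_{t+1}=S_t$ implies $p_i^\ast>\tau_i(S_t)$ for all $i\notin S_t$, and so $S_t=h(p^\ast)$. This proves safety.

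For the remaining claim we study an idealized process. It runs for all $R$ rounds without a budget, and it sets $U_i=p_i^\ast$ whenever the sampling for $i$ does not stop or produces an interval missing $p_i^\ast$. On the coverage event it agrees with the algorithm for as long as the latter runs. The idealized process always has $S_t\subseteq h(p^\ast)$. Let $\cH_t=\sigma(S_0,\ldots,S_t)$, and for $i\notin S_t$ let $x_{it}=\mathrm{dist}(p_i^\ast,\{\tau_i(S_t),1\})$.

(1) \emph{Distances to the critical values.} If $i\notin S_t$, then $S_t$ equals the set obtained when hypothesis $i$ is barred from rejection. That set is independent of $p_i^\ast$. Hence
\begin{equation}
\label{eq_distance}
\PP(i\notin S_t,\ x_{it}\le y)\le3Ky\qquad\text{for }y\ge0.
\end{equation}

(2) \emph{The conditional law.} Fix values of $S_0,\ldots,S_t$. The event that round $s$ leads from $S_s$ to $S_{s+1}$ has two parts. The members of $S_{s+1}\setminus S_s$ can be added in some order, which involves only their own $U_i$. In addition, $U_i>\tau_i(S_{s+1})$ for each $i\notin S_{s+1}$. Consequently the $p_i^\ast$ with $i\notin S_t$ are independent given $\cH_t$. The constraints on such an $i$ hold automatically if $p_i^\ast>\tau_i(S_t)$. Its conditional density is therefore proportional to $f$ on $(\tau_i(S_t),1)$.

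(3) \emph{A change of measure.} Write $\tau=\tau_i(S_t)$. Define $T_i(p)=p$ for $p\le\tau$, and $T_i(p)=p+\varphi(x)$ for $p>\tau$, where $x=\mathrm{dist}(p,\{\tau,1\})$. If $p_i^\ast\le\tau$ then $U_i\le\tau$, and otherwise $U_i\le T_i(p_i^\ast)$. Thus $S_{t+1}\supseteq\cl(S_t,T(p^\ast))$.

Let $w(x)=1\wedge(mx)^{-1/2}$. Almost everywhere, $|T_i'-1|\le\varphi(x)/x=w(x)/\log^2m$. For large $m$, the map $T_i$ is thus an increasing bijection of $(\tau,1)$ which changes $x$ by at most a factor of two. Condition \ref{condition_density}.1 gives $|\log f(T_i(p))-\log f(p)|\le C\varphi(x)/x$. Let $q_i$ be the density of the conditional law of $T_i(p_i^\ast)$ with respect to that of $p_i^\ast$. By (2), $q_i=1$ on $[0,\tau]$, and
\[
q_i(T_i(p))=\frac{f(p)}{f(T_i(p))\,T_i'(p)}\qquad\text{for }p>\tau.
\]
The variables $\xi_i=q_i(p_i^\ast)-1$ are conditionally independent and centred, and $|\xi_i|\le Cw(x_{it})/\log^2m$.

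Put $\Lambda=\prod_{i\notin S_t}(1+\xi_i)$ and $Y_t=|h(p^\ast)\setminus S_t|=|\cl(S_t,p^\ast)\setminus S_t|$. Then
\[
\E[Y_t-Y_{t+1}\mid\cH_t]\ge\E\big[\,|\cl(S_t,T(p^\ast))\setminus S_t|\ \big|\ \cH_t\big]=\E[Y_t\Lambda\mid\cH_t],
\]
and therefore
\begin{equation}
\label{eq_halving}
\E[Y_{t+1}\mid\cH_t]\le\tfrac12\E[Y_t\mid\cH_t]+m\,\PP(\Lambda<\tfrac12\mid\cH_t).
\end{equation}

(4) \emph{The number of rounds.} Let $v_t=\sum_{i\notin S_t}\E[w(x_{it})^2\mid\cH_t]$. By \eqref{eq_distance}, $\E v_t\le C\log m$. Markov's inequality shows that, with probability $1-o(1)$, we have $v_t\le\log^{5/2}m$ for all $t<R$. Let $\zeta=5\log m$. Since $\zeta|\xi_i|=o(1)$, we have $(1+\xi_i)^{-\zeta}\le1-\zeta\xi_i+C\zeta^2\xi_i^2$. On the event $v_t\le\log^{5/2}m$, for large $m$,
\[
\PP(\Lambda<\tfrac12\mid\cH_t)\le2^{-\zeta}\,\E[\Lambda^{-\zeta}\mid\cH_t]\le2^{-\zeta}\exp\big(C\zeta^2v_t/\log^4m\big)\le m^{-3}.
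\]
Let $e_t=\E[Y_t;\ v_s\le\log^{5/2}m\text{ for all }s<t]$. Then $e_0\le m$, and \eqref{eq_halving} gives $e_{t+1}\le e_t/2+m^{-2}$. Thus $e_{R-1}\le3/m$. With probability $1-o(1)$ we have $S_{R-1}=S_R=h(p^\ast)$.

(5) \emph{The number of samples.} Let $y_0=\eta/(12KmR)$. By \eqref{eq_distance}, all $x_{it}$ are at least $y_0$ except with probability $\eta/4$. A covering interval meets the stopping rule once its length is at most $\varphi(x_{it})/2$. For $x_{it}\ge y_0$ this takes at most
\[
C\varphi(x_{it})^{-2}\log(m/\epsilon)=C\max\{x_{it}^{-2},m/x_{it}\}\log^4m\,\log(m/\epsilon)
\]
samples. By \eqref{eq_distance},
\[
\E\big[\max\{x_{it}^{-2},m/x_{it}\};\ i\notin S_t,\ x_{it}\ge y_0\big]\le C\big(1/y_0+m\log(e/y_0)\big)\le Cm\log m.
\]
Sum over the $mR$ pairs $(i,t)$. By Markov's inequality, the sum of the sample bounds exceeds $Cm^2\log^6m\,\log(m/\epsilon)$ with probability at most $\eta/4$, for a suitable $C$. Together with (4) and $\epsilon'\le1/m$, the total probability of failure is at most $\eta/2+o(1)$, uniformly in the critical values.
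\end{proof}

\end{document}
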